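# The Communication Cost of $z$-Transportability at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A $z$-transport formula combines experimental results held in a source domain with observational results held in a target domain. We ask how much the two domains must tell each other before the causal effect can be computed by *any* method. Fix a selection diagram on $n$ variables and a $z$-transportable effect that needs both domains. Suppose that variables take at most $d$ values, that distributions are positive and known exactly in their own domain, and that the permitted error is $\varepsilon\le d^{-3n^2}$. For every number $r$ of messages we define an integer $w_r$, computable by maximum flow, and prove that as $d$ grows the worst-case cost lies between $\Omega(d^{w_r})$ and $O(d^{w_r}\log(1/\varepsilon))$ bits. The upper bound is tight for one message and for unlimited interaction. It is attained by regrouping the transport formula, so no other method achieves a better exponent. Making more variables controllable never lowers the exponent. Every non-increasing sequence of positive integers occurs as $w_1,w_2,\dots$ for some diagram.

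## 1 INTRODUCTION

Experiments are often run in one population in order to guide decisions in another. Pearl and Bareinboim (2011) formalized this task using *selection diagrams*. Lee and Honavar (2013), and independently Bareinboim and Pearl (2013), treated the case in which only a set $\mathbf Z$ of variables can be controlled in the source. Lee and Honavar showed that an effect is *$z$-transportable* exactly when it is both transportable and $z$-identifiable in a generalized sense. Their complete algorithm, $\mathbf{sID^z}$, writes the effect as a sum of products of factors and assigns each factor to one domain. Later work covers several sources and arbitrary collections of experiments (Bareinboim and Pearl, 2014; Lee et al., 2020).

These results settle when a transport formula exists. Evaluating one requires moving information between the domains, and a factor over $k$ variables with $d$ values each has $d^k$ entries. Formulas can sometimes be simplified (Tikka and Karvanen, 2017). One could also abandon the formula and use sketches, fitted models or an interactive procedure. Guo et al. (2026) note that the trade-off between communication and accuracy in federated causal inference still needs formal analysis.

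We determine how far any such improvement can go when the effect is wanted to within a sufficiently small inverse power of $d$. For each diagram and each number $r$ of messages, the optimal exponent of $d$ is a graphical quantity $w_r$ that we call the *transport width*. Attaining it can require taking some factors that both domains know from the source, and others from the target. Neither algorithm of 2013 makes this choice.

The closest lower bounds we know are those of Langberg et al. (2019) for distributed sum-product queries. They measure cost against the number of nonzero table entries, for a worst-case assignment of tables to players. Pointer chasing gives trade-offs between messages and bits along a chain (Nisan and Wigderson, 1993; Mao et al., 2024). In our problem the network of factors is arbitrary, the diagram prescribes who holds each factor, and each domain holds entire distributions, which might reveal something about the other's factors. To our knowledge, the exponent as a function of $r$ was not known even for abstract sum-product networks.

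We borrow three main ideas: the parity construction on hedges (Shpitser and Pearl, 2006), the elimination of a message by slightly moving its sender's input (Brody et al., 2010), and the computation of moments of random tensor networks from minimum cuts (Hayden et al., 2016; Hastings, 2017).

Section 2 fixes notation. Section 3 defines cost and width. Section 4 proves the lower bounds, Section 5 gives a matching algorithm, and Section 6 discusses what remains open.

## 2 PRELIMINARIES

Let $G$ be a causal diagram on a set $\mathbf V$ of $n$ observed variables. Its models have independent hidden variables, one for each bidirected edge and one private to each observed variable. A selection diagram marks a set $\mathbf S\subseteq\mathbf V$ of variables whose mechanisms or hidden inputs may differ between the source and the target.

A pair of models compatible with the selection diagram is *admissible* if its observational distributions $P$ (source) and $P^*$ (target) are strictly positive. We write $I_{\mathbf Z}$ for the source distributions under interventions on subsets of $\mathbf Z$. The effect of interest is $\theta=P^*_{\mathbf x}(\mathbf y)$.

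Let $\mathbf W$ be the set of ancestors of $\mathbf Y$ in $G\setminus\mathbf X$, including $\mathbf Y$, and let $\mathbf N=\mathbf W\setminus\mathbf Y$. Let $\mathcal C$ be the set of c-components (bidirected-connected components) of $G[\mathbf W]$, and let $m=|\mathcal C|$. With $Q[C]=P^*_{\mathbf v\setminus c}(c)$, the factorization of Tian and Pearl (2002) reads

$$\theta=\sum_{\mathbf n}\prod_{C\in\mathcal C}Q[C].\tag{1}$$

We call each $C\in\mathcal C$ a *factor*. Once $\mathbf x$ and $\mathbf y$ are fixed, $Q[C]$ is a table over the *scope* $E_C=(C\cup Pa(C))\cap\mathbf N$.

A *hedge* for $C$ is a set $F\supsetneq C$ such that $G[F]$ is bidirected-connected and each vertex of $F$ has a directed path to $C$ in $G[F]$. We use two known results.

- $Q[C]$ is identifiable from the observational distribution if and only if $C$ has no hedge (Huang and Valtorta, 2006; Shpitser and Pearl, 2006).
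- The effect is $z$-transportable if and only if every factor with a hedge is disjoint from $\mathbf S$ and is computable from $P$ and $I_{\mathbf Z}$. Factors disjoint from $\mathbf S$ are equal in the two domains (Lee and Honavar, 2013, Theorem 3, Lemma 5 and Equation 1).

**Definition 1** (Ownership). In a $z$-transportable effect, $C$ is a *source factor* if it has a hedge, a *target factor* if it meets $\mathbf S$, and a *shared factor* otherwise. Source and target factors are *private* to their domains.

Each domain can compute its private factors and all shared factors. Without source factors the target needs no help, and without target factors the source can send the answer. **We assume throughout that the effect is $z$-transportable and needs both domains, meaning that it has private factors of both kinds.**

## 3 TRANSPORT COST AND TRANSPORT WIDTH

**Definition 2** (Transport Cost). The source is given $P$ and $I_{\mathbf Z}$, and the target is given $P^*$. Both know the diagram, the alphabets, $\mathbf x$ and $\mathbf y$, and they share random coins. They exchange $r$ alternating messages, the last from the source. For every admissible pair, the target must then output $\theta$ to within $\varepsilon$ with probability at least $2/3$.

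Let $\mathrm{cost}_r(d,\varepsilon)$ be the least worst-case number of bits that suffices, maximized over alphabets of size at most $d$ and over $\mathbf x,\mathbf y$. Define $\mathrm{cost}_\infty$ likewise, with no limit on the number of messages.

Messages are self-delimiting, and may be any measurable functions of what their sender knows. A domain can sample from its own distributions, so our lower bounds also apply to procedures based on finite data. Asymptotic notation refers to $d\to\infty$, with constants that depend on the diagram, $\mathbf X$ and $\mathbf Y$.

For $\mathcal A\subseteq\mathcal C$, let $\partial\mathcal A$ be the set of variables that lie both in the scope of a factor in $\mathcal A$ and in the scope of a factor outside it. The function $b(\mathcal A)=|\partial\mathcal A|$ is the cut function of a hypergraph. It is therefore invariant under complementation and submodular:

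$$b(\mathcal A\cap\mathcal B)+b(\mathcal A\cup\mathcal B)\le b(\mathcal A)+b(\mathcal B).\tag{2}$$

For $\mathcal U\subseteq\mathcal C$ and $C\notin\mathcal U$, put

$$\lambda(C,\mathcal U)=\min\{b(\mathcal A):C\in\mathcal A,\ \mathcal A\cap\mathcal U=\emptyset\}.$$

This minimum cut is computable by maximum flow. It is non-decreasing in $\mathcal U$, and $\lambda(C,\emptyset)=0$.

**Definition 3** (Transport Width). Given $r$, let *speaker $t$* be the source if $r-t$ is even and the target otherwise. Let $\mathcal U_{-1}$ and $\mathcal U_0$ be the sets of all private factors of speakers $-1$ and $0$. For an integer threshold $w\ge0$, define

$$\mathcal U_t=\{C\in\mathcal U_{t-2}:\lambda(C,\mathcal U_{t-1})>w\},\qquad t=1,\dots,r.\tag{3}$$

The *transport width* $w_r$ is the least threshold for which $\mathcal U_r=\emptyset$. Let $w_\infty$ be the maximum of $\lambda(C,\{C'\})$ over source factors $C$ and target factors $C'$.

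Informally, $\mathcal U_t$ consists of the factors that speaker $t$ cannot yet summarize by a table over $w$ variables.

**Lemma 1.** *We have $w_r\ge w_\infty$ for all $r$, with equality for $r\ge2m$.*

*Proof.* At a threshold below $w_\infty$, both members of a pair attaining $w_\infty$ survive every step of (3). This proves the inequality.

Now use the threshold $w_\infty$, and suppose that $\mathcal U_{t-1}$ and $\mathcal U_t$ are nonempty. Call two factors *opposite* if one lies in each set. Call $\mathcal A$ *tight* if it attains $\lambda(C,\{C'\})$ for some opposite $C,C'$. Choose a smallest tight set $\mathcal A$, with witnesses $C\in\mathcal A$ and $C'\notin\mathcal A$.

Suppose that $\mathcal A$ contains a factor $C''$ opposite to $C$. Take a minimum cut between $C$ and $C''$, and let $\mathcal B$ be its side that omits $C'$. Since $\mathcal A\cup\mathcal B$ separates $C$ from $C'$, we have $b(\mathcal A\cup\mathcal B)\ge b(\mathcal A)$. By (2), $b(\mathcal A\cap\mathcal B)\le b(\mathcal B)$. The set $\mathcal A\cap\mathcal B$ contains exactly one of $C,C''$, so it is a smaller tight set, a contradiction.

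Thus $\mathcal A$ separates $C$ from all opposite factors, and $b(\mathcal A)\le w_\infty$. Hence (3) removes $C$ within two steps. It follows that some $\mathcal U_t$ with $t\le2m$ is empty, and then all later sets are empty. □

## 4 LOWER BOUNDS

We first show that causal models can hide an arbitrary sum-product network in (1). We then prove lower bounds for such networks.

### 4.1 EMBEDDING ARBITRARY TABLES

For $q\ge2$ and a family $T$ of tables $T_C:[q]^{E_C}\to\mathbb R$, write

$$\Phi(T)=\sum_{a\in[q]^{\mathbf N}}\prod_{C\in\mathcal C}T_C(a_{E_C}).$$

For $\sigma\in\{\pm1\}^{\mathcal C}$, let $\sigma T=(\sigma_CT_C)_C$.

**Lemma 2** (Embedding). *There are constants $\kappa,\gamma_0>0$ with the following property. For every $q\ge2$ one can fix alphabets of size at most $\kappa q$, values $\mathbf x,\mathbf y$, and a number $\gamma\ge\gamma_0q^{-n^2}$, so that each $T$ with entries in $[-\frac12,\frac12]$ has an admissible pair satisfying:*

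(a) *the source model does not depend on the target tables, and $P^*$ does not depend on the source tables;*

(b) *writing $\theta(T)$ for the effect in this pair,*
$$2^{-m}\sum_\sigma\Big(\prod_C\sigma_C\Big)\theta(\sigma T)=\gamma\,\Phi(T).$$

*Proof.* Each observed variable will be a tuple with up to three kinds of coordinates. All random choices below are independent. We use the following fact. If the edges of a tree carry independent fair signs, the products of the incident signs at any proper subset of its vertices are independent and fair. Indeed, every nonempty proper subset has an edge leaving it.

*Symbols.* Each $v\in\mathbf N$ outputs a uniform symbol $a_v\in[q]$, drawn from its private noise.

*Gates.* For each source factor $C$, fix a hedge $F$ and carry out the following construction with separate coordinates. Note that $F$ meets $\mathbf X$. Otherwise $F\subseteq\mathbf W$, contradicting the maximality of $C$.

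Put fair signs on a bidirected spanning tree of $F$. Each $v\in F\setminus C$ selects a child in $F$ on a directed path to $C$. For $v\in F$, let $g_v$ be the product of the tree signs at $v$ and of the outputs $h_p$ of the parents $p$ that selected $v$. A vertex $v\in F\setminus C$ outputs $h_v=g_v$. Vertices of $C$ do not output $g_v$.

Say that $C$ is *open* if $\prod_{c\in C}g_c=-1$. Every tree sign occurs at two vertices, so

$$\prod_{v\in F}g_v=\prod_{p\in F\setminus C}h_p.\tag{4}$$

Without intervention, therefore, $C$ is never open.

Let $\mathbf x$ and $\mathbf y$ set all sign coordinates to $+1$. Under $do(\mathbf x)$, the values $(g_v)_{v\in F\setminus C}$ are jointly uniform, by the fact above and induction in topological order. With positive probability, one member of $F\cap\mathbf X$ has $g_v=-1$ and all other members of $F\setminus C$ have $g_v=1$. Then every output $h_v$ is $+1$, and $C$ is open by (4).

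For a factor that is not a source factor, put $g_c=1$ and declare the factor always open. Let $\beta$ be the probability under $do(\mathbf x)$ that all factors are open and all $h$-coordinates of $\mathbf Y$ are $+1$. Then $\beta>0$, and $\beta$ depends on neither $q$ nor $T$.

*Signs.* The *state* of a factor $C$ is $(a_{E_C},(g_c)_{c\in C})$. It lies in a set $\Xi_C$ of size $q^{|E_C|}2^{|C|}$. A vertex $c$ sees $g_c$ and the symbols of itself and its parents. Thus every coordinate of the state is seen by some vertex of $C$.

Take a bidirected spanning tree of $C$ and choose a root, in $\mathbf S$ if $C$ is a target factor. Give each edge a fair sign and a uniform *guess* in $\Xi_C$. Give the root one more, private, guess. A vertex is *content* if its guesses coincide and agree with what it sees. All vertices are content exactly when all guesses equal the state. This has probability $\delta_C=|\Xi_C|^{-|C|}$.

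A vertex $c$ that is not content draws a fresh fair sign $s_c$. A content vertex lets $s_c$ be the product of its incident edge signs. A content root multiplies this product by a fresh sign. The mean of that sign is $T_C$, evaluated at the guessed symbols, if the guessed state is open, and is zero otherwise.

The product of the $s_c$ over a nonempty proper subset of $C$ has mean zero. So does the full product, unless all vertices are content. Given the symbols and the gate variables, the law of $(s_v)_{v\in\mathbf W}$ is therefore

$$2^{-|\mathbf W|}\prod_C\Big(1+\delta_C\,\mathbf 1[C\text{ open}]\;T_C(a_{E_C})\prod_{c\in C}s_c\Big).\tag{5}$$

Finally, each $v\in\mathbf N$ designates one child in $\mathbf W$. Each $v\in\mathbf W$ outputs the sign $o_v=s_v\prod_p o_p$, where $p$ ranges over the parents that designated $v$. The map $s\mapsto o$ is a bijection, and $\prod_{v\in\mathbf W}s_v=\prod_{v\in\mathbf Y}o_v$.

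This defines the target model. The source model is the same, except that the roots of target factors use mean zero. Only mechanisms in $\mathbf S$ differ. The symbols and $h$-coordinates are uniform and (5) is positive, so the pair is admissible. Source factors are never open without intervention, which gives (a).

For (b), use (5) to expand $\theta(T)$. The signed average over $\sigma$ retains only the term that contains every table. On the event $\mathbf Y=\mathbf y$ we have $\prod_vs_v=1$, so this term is $\gamma\Phi(T)$ with

$$\gamma=2^{-|\mathbf Y|}\beta\,q^{-|\mathbf N|}\prod_C\delta_C.$$

The exponent of $1/q$ is $|\mathbf N|+\sum_C|E_C||C|\le(n-1)(n+1)<n^2$. □

For the rest of this section, let $q=\lfloor d/\kappa\rfloor$ and $\varepsilon\le d^{-3n^2}$.

**Lemma 3.** *Fix $\eta>0$ and $r\le\infty$. Give each domain its private tables and the shared tables, with entries in $[-\frac12,\frac12]$. With $r$ messages and $O(\mathrm{cost}_r(d,\varepsilon))$ bits, the target can estimate $\Phi(T)$ to within $\varepsilon/\gamma$ with probability at least $1-\eta$.*

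*Proof.* By Lemma 2(a), each domain can compute its distributions for every $\sigma T$. Run a constant number of independent copies of an optimal protocol for each $\sigma$, in parallel. Take the median for each $\sigma$ and apply Lemma 2(b). □

### 4.2 A BOUNDED NUMBER OF MESSAGES

In this subsection all table entries are independent standard Gaussians. Put $\phi=q^{-|\mathbf N|/2}\Phi$, so that $\mathbb E\phi^2=1$. For each factor $C$ we can write $\phi=\langle T_C,e_C\rangle$, where the vector $e_C$ depends only on the other tables.

**Lemma 4** (Moments). *We have $\mathbb E\phi^4\le3^m$. For $C\notin\mathcal U$, let $\Sigma$ be the average of $e_Ce_C^{\top}$ over the tables in $\mathcal U$, with the other tables held fixed. Then*
$$\mathbb E\operatorname{tr}(\Sigma^2)\le3^mq^{-\lambda(C,\mathcal U)}.$$

*Proof.* Let $e'_C$ be computed from independent copies of the tables in $\mathcal U$ and the same other tables. Then $\mathbb E\operatorname{tr}(\Sigma^2)=\mathbb E\langle e_C,e'_C\rangle^2$. Expand this as $q^{-2|\mathbf N|}$ times a sum over $a^1,a^2,a^3,a^4\in[q]^{\mathbf N}$, where $a^1,a^3$ index $e_C$ and $a^2,a^4$ index $e'_C$.

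The inner products impose the pairing $12|34$ on $E_C$, meaning that $a^1=a^2$ and $a^3=a^4$ there. Taking expectations imposes $13|24$ on the scope of each factor in $\mathcal U$. By the Gaussian fourth-moment formula, each other factor contributes a sum over the three pairings.

Fix one of the at most $3^m$ assignments of pairings to factors. A variable has $q^2$ permitted quadruples of values if all factors whose scopes contain it have the same pairing. Otherwise it has $q$. The factors with pairing $12|34$ form a set that contains $C$ and avoids $\mathcal U$. Hence at least $\lambda(C,\mathcal U)$ variables are of the second kind, which proves the bound on $\Sigma$.

The same expansion, with all pairings free, gives $\mathbb E\phi^4\le3^m$. □

Fix $r$ with $k=w_r\ge1$, and compute the sets (3) at threshold $k-1$. Then $\mathcal U_r\ne\emptyset$, and $\lambda(C,\mathcal U_{t-1})\ge k$ for all $C\in\mathcal U_t$ and $t\ge1$.

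For $0\le t\le r$, consider the following *problem $t$*. The tables in $\mathcal U_{t-1}\cup\mathcal U_t$ are known only to their owners, and all others are public. Only messages $t+1,\dots,r$ are sent. The target outputs $\hat\phi$, and the *loss* is $\mathbb E\min(1,|\hat\phi-\phi|)$.

**Lemma 5** (Message Elimination). *Suppose that problem $t-1$ has a protocol with at most $c$ bits and loss $\ell$, where $c>0$. Then problem $t$ has a protocol with at most $c$ bits and loss at most $\ell+K(c/q^k)^{1/4}$, where $K=m(2+4\cdot3^m)^{1/2}$.*

*Proof.* We use Talagrand's inequality in its triangular form (Talagrand, 1996; Bogachev et al., 2005). Let $\nu$ have a density with respect to a standard Gaussian law $\nu_0$. The Knothe–Rosenblatt map $R$ carries $\nu_0$ to $\nu$, its first $i$ coordinates depend only on the first $i$ coordinates of its argument, and

$$\mathbb E_{z\sim\nu_0}\|R(z)-z\|^2\le2\,\mathrm{KL}(\nu\|\nu_0).$$

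Fix the coins of the given protocol without increasing its loss. Let $T=(T_1,\dots,T_j)$ be the tables in $\mathcal U_t$, let $L$ be those in $\mathcal U_{t-1}$, and let $H$ be all the others. The first message of the protocol is a function of $(H,T)$ with at most $2^c$ values. In problem $t$, $H$ is public.

*The new protocol.* Using shared coins, both domains draw a message $\mu$ from its conditional law given $H$, independently of the actual $T$ and $L$. Let $\nu$ be the Gaussian law conditioned on the set of inputs that produce $\mu$ for this $H$. Speaker $t$ computes $T'=R(T)$. The domains then continue the old protocol as though that speaker held $T'$ and had sent $\mu$.

The triple $(H,T',L)$ has the original Gaussian law, and $\mu$ is the message it would have produced. The output therefore has loss at most $\ell$ as an estimate of $\phi(H,T',L)$. Since $\mathrm{KL}(\nu\|\nu_0)=\ln(1/\Pr(\mu\mid H))$, we also have

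$$\mathbb E\|T'-T\|^2\le2c.\tag{6}$$

It remains to compare $\phi(H,T',L)$ with $\phi(H,T,L)$.

*Changing one table at a time.* Let $T^{(i)}=(T'_{\le i},T_{>i})$. Given $H$, the block $T'_{\le i}$ is standard Gaussian. It is a function of $(\mu,T_{\le i})$, so it is independent of $T_{>i}$. Thus $(H,T^{(i)})$ is standard Gaussian for every $i$.

Let $D_i=\phi(H,T^{(i)},L)-\phi(H,T^{(i-1)},L)$ and $\Delta=T'_i-T_i$. Since $L$ is independent of $(H,\mu,T)$, averaging over $L$ gives

$$\mathbb E D_i^2=\mathbb E\,\Delta^{\top}\Sigma\Delta.$$

Here $\Sigma$ is the matrix of Lemma 4 for the $i$th factor and $\mathcal U=\mathcal U_{t-1}$, evaluated at $(H,T'_{<i},T_{>i})$. By the preceding paragraph, $\mathbb E\operatorname{tr}(\Sigma^2)\le3^mq^{-k}$. For the same reason, each of $T_i$ and $T'_i$, taken separately, is standard Gaussian and independent of $\Sigma$.

Split $\Sigma=\Sigma_-+\Sigma_+$ according to whether its eigenvalues are at most $\tau$ or greater than $\tau$. By (6), $\mathbb E\,\Delta^{\top}\Sigma_-\Delta\le2c\tau$. For the other part,

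$$\mathbb E\,\Delta^{\top}\Sigma_+\Delta\le2\,\mathbb E\,T_i^{\top}\Sigma_+T_i+2\,\mathbb E\,T_i'^{\top}\Sigma_+T'_i=4\,\mathbb E\operatorname{tr}\Sigma_+\le\frac{4\cdot3^m}{\tau q^k}.$$

Taking $\tau=(cq^k)^{-1/2}$ gives $\mathbb ED_i^2\le(2+4\cdot3^m)(c/q^k)^{1/2}$. The loss grows by at most $\sum_i\mathbb E|D_i|\le K(c/q^k)^{1/4}$. □

**Lemma 6.** *For fixed $r$ with $w_r\ge1$, $\mathrm{cost}_r(d,\varepsilon)=\Omega(d^{w_r})$.*

*Proof.* In problem $r$ nothing is sent, and the target does not see $T_C$ for some $C\in\mathcal U_r$. Given the other tables and the coins, its output is fixed and $\phi$ is a centered Gaussian of variance $\|e_C\|^2$.

We have $\mathbb E\|e_C\|^2=1$ and $\mathbb E\|e_C\|^4=\mathbb E\phi^4/3\le3^{m-1}$. By the Paley–Zygmund inequality, $\|e_C\|^2\ge\frac12$ with probability at least $3^{-m}/2$. On this event the conditional density of $\phi$ is less than $1$, so the error exceeds $\frac14$ with probability at least $\frac12$. Every protocol for problem $r$ thus has loss at least $\ell_0=3^{-m}/16$.

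To solve problem $0$, clip all entries to $[-q,q]$, divide them by $2q$, apply Lemma 3 with $\eta=\ell_0/4$, and rescale the answer. The probability that clipping changes any entry is $o(1)$. If it changes none and the protocol succeeds, the error in $\phi$ is at most

$$(2q)^m\varepsilon/\gamma=O(d^{\,n+n^2-3n^2})=o(1).$$

For large $d$, problem $0$ therefore has a protocol with loss at most $\ell_0/2$ and $c=O(\mathrm{cost}_r)$ bits. Applying Lemma 5 $r$ times gives $rK(c/q^k)^{1/4}\ge\ell_0/2$, so $c=\Omega(q^k)$. □

### 4.3 ONE MESSAGE AND UNLIMITED INTERACTION

In the two extreme cases we also obtain the dependence on $\varepsilon$. We use the standard arguments for the inner product and index problems (see Kushilevitz and Nisan, 1997).

**Lemma 7.** *For $r\in\{1,\infty\}$, $\mathrm{cost}_r(d,\varepsilon)=\Omega(d^{w_r}\log(1/\varepsilon))$.*

*Proof.* Put $k=w_r$. There are a source factor $C$ and a set $\mathcal U$ with $\lambda(C,\mathcal U)=k$, where $\mathcal U$ consists of one target factor if $r=\infty$ and of all target factors if $r=1$. Let $E_{\mathcal U}$ be the union of the scopes in $\mathcal U$.

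Join two variables of $\mathbf N$ if they share a scope. Suppose that a set $\mathbf K$ meets every path from $E_C$ to $E_{\mathcal U}$. Let $\mathcal A$ consist of $C$ and the factors whose scopes can be reached from $E_C$ while avoiding $\mathbf K$. Then $\mathcal A$ avoids $\mathcal U$ and $\partial\mathcal A\subseteq\mathbf K$, so $|\mathbf K|\ge k$.

By Menger's theorem there are $k$ vertex-disjoint paths, each meeting $E_C$ only in its first vertex and $E_{\mathcal U}$ only in its last. Every edge of these paths lies in the scope of a factor outside $\{C\}\cup\mathcal U$. Give each factor outside $\{C\}\cup\mathcal U$ the value $\frac12$ when all path edges in its scope join equal symbols, and $0$ otherwise.

Let $p=\lfloor\varepsilon^{-1/4}\rfloor$ and $J=q^k$. For $u:[q]^k\to\{0,\dots,p-1\}$, let $T_C$ be $u/(2p)$ evaluated at the first vertices of the paths. Let $j$ be the number of variables off the paths. Note that $p^2\varepsilon/\gamma=o(1)$.

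*Case $r=\infty$.* Encode a second such function $v$ in the target table, at the last vertices. Then $\Phi=2^{-m}p^{-2}q^j\langle u,v\rangle$. By Lemma 3, the target finds the integer $\langle u,v\rangle$ with probability at least $2/3$, using $c=O(\mathrm{cost}_\infty)$ bits.

Take $u,v$ uniform and fix the coins so that the success probability remains at least $2/3$. With $\omega=e^{2\pi\mathrm i/p}$, we have $|\mathbb E\,\omega^{\langle u,v\rangle-\text{output}}|\ge\frac13$. Each of the at most $2^c$ transcripts determines a rectangle of inputs on which the output depends only on $v$. The matrix $(\omega^{\langle u,v\rangle})$ has operator norm $p^{J/2}$, so each rectangle contributes at most $p^{-J/2}$ in absolute value. Hence $c\ge\frac J2\log_2p-\log_23$.

*Case $r=1$.* Given $i\in[q]^k$, let each target table be $\frac12$ when the last vertices in its scope agree with $i$, and $0$ otherwise. Then $\Phi=2^{-m}p^{-1}q^ju(i)$. The message does not depend on $i$, yet it reveals any chosen $u(i)$ with probability at least $2/3$. For uniform $u$, Fano's inequality and the independence of the coordinates show that it has at least $J(\frac23\log_2p-1)$ bits. □

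**Theorem 1** (Necessity). *Let $\varepsilon\le d^{-3n^2}$. For every $r$, $\mathrm{cost}_r(d,\varepsilon)=\Omega(d^{w_r})$. If $r=1$ or $w_r=w_\infty$, then $\mathrm{cost}_r(d,\varepsilon)=\Omega(d^{w_r}\log(1/\varepsilon))$.*

*Proof.* The second claim follows from Lemma 7 and $\mathrm{cost}_r\ge\mathrm{cost}_\infty$. In the remaining cases Lemma 1 gives $r<2m$ and $w_r\ge1$, so Lemma 6 applies. In particular, the constants can be chosen independently of $r$. □

## 5 AN ALGORITHM THAT ATTAINS THE WIDTH

The algorithm **Regroup** evaluates (1) piece by piece. Shared factors start out public, and $\lambda$ is computed in the current collection of factors. Ties are broken by a fixed rule, so both domains know the schedule in advance.

> **function Regroup**$(r)$
>
> 1. Each domain computes the tables of its private factors and of the shared factors.
> 2. For $t=1,\dots,r$, let $\mathcal U$ be the remaining private factors of speaker $t-1$. While speaker $t$ has a private factor $C$ with $\lambda(C,\mathcal U)\le w_r$:
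>    - choose a set $\mathcal A$ that attains $\lambda(C,\mathcal U)$;
>    - speaker $t$ multiplies the tables in $\mathcal A$, sums out their variables outside $\partial\mathcal A$, and appends the result to message $t$;
>    - both domains replace $\mathcal A$ by this one public factor, with scope $\partial\mathcal A$.
> 3. The target returns the sum of the product of the remaining tables.

### 5.1 EXAMPLES

**Dividing the shared factors.** For $i=1,\dots,k$, take the arrows

$$X\to A\to M_i\to B\to R_i\to Y.$$

Add $X\to Y$, $X\leftrightarrow A$ and $X\leftrightarrow Y$. Join the variables $\mathbf M=\{M_i\}$ by a bidirected path, and likewise $\mathbf R=\{R_i\}$. Let $\mathbf S=\{B\}$ and $\mathbf Z=\{X\}$. Then $A$ and $Y$ are source factors, $B$ is a target factor, and $\mathbf M$ and $\mathbf R$ are shared.

The algorithm $\mathbf{sID^z}$ takes every shared factor from the source. This includes $Q[\mathbf M]$, which has $k$ variables in common with the target's $Q[B]$. The algorithm of Bareinboim and Pearl (2013) tries the target first. It takes $Q[\mathbf R]$ from there, and this has $k$ variables in common with the source's $Q[Y]$. Under either allocation, every order of summation passes a table over at least $k$ variables between the domains.

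Yet $w_1=1$. The source sends $Q[A]$ and $\sum_{\mathbf r}Q[\mathbf R]Q[Y]$, at most $2d$ numbers, and the target supplies $Q[\mathbf M]$ and $Q[B]$.

**The value of one more message.** Let $k\ge2$ and $h\ge1$. Take a rooted tree whose leaves have depth $h$ and whose other vertices have degree $k$. Direct its edges toward the root, which is the outcome. Add $X\to v$ and $X\leftrightarrow v$ for each vertex $v$ of even depth. Put the vertices of odd depth in $\mathbf S$, and let $\mathbf Z=\{X\}$.

Each tree vertex is then a factor, owned by the source at even depth and by the target at odd depth. The function $b$ counts cut edges of the tree. Thus $w_\infty=1$ and every $w_r\le k$.

At any threshold $1\le w<k$, an internal vertex survives a step of (3) if all its neighbors are present. A vertex is removed if no opposing factor remains in its subtree. For $r=h$, induction shows that $\mathcal U_t$ consists of the factors of speaker $t$ at depth at most $h-t$. The root survives, so $w_h=k$. For $r=h+1$, the same induction bounds the depths in $\mathcal U_t$ by $h-1-t$, so $w_{h+1}=1$.

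### 5.2 SOUNDNESS AND OPTIMALITY

**Lemma 8.** *In any collection of factors, let $\mathcal A$ attain $\lambda(C,\mathcal U)$. Replacing $\mathcal A$ by one factor with scope $\partial\mathcal A$ preserves $\lambda(C',\mathcal U')$ whenever $C'$ and the members of $\mathcal U'$ lie outside $\mathcal A$.*

*Proof.* The cuts of the new collection are the old cuts that do not split $\mathcal A$, with the same boundaries. Take an old minimum cut between $C'$ and $\mathcal U'$, and let $\mathcal B$ be its side that contains $C$. The choice of $\mathcal A$ gives $b(\mathcal A\cap\mathcal B)\ge b(\mathcal A)$. By (2), $b(\mathcal A\cup\mathcal B)\le b(\mathcal B)$. The cut $\mathcal A\cup\mathcal B$ still separates $C'$ from $\mathcal U'$, and it does not split $\mathcal A$. □

**Theorem 2** (Soundness). ***Regroup** computes $\theta$ exactly, using $r$ messages that contain at most $m\,d^{w_r}$ real numbers in total. With rounding, it achieves error at most $\varepsilon$ using $O(d^{w_r}\log(d/\varepsilon))$ bits.*

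*Proof.* Each chosen set $\mathcal A$ avoids the listener's private factors, so the speaker knows all its tables. Each replacement preserves the value of (1).

Compute the sets (3) at threshold $w_r$. We claim that after message $t$, the remaining private factors of speaker $t$ lie in $\mathcal U_t$. By induction they lie in $\mathcal U_{t-2}$, and those of the listener lie in $\mathcal U_{t-1}$. By Lemma 8 and the monotonicity of $\lambda$, a remaining factor outside $\mathcal U_t$ would satisfy the loop condition. This proves the claim. Since $\mathcal U_r=\emptyset$, the target can perform step 3.

Every transmitted table absorbs a private factor, so at most $m$ are sent. Each has at most $d^{w_r}$ entries.

For the bit bound, first round all entries of the $Q[C]$ down to multiples of $2^{-s}$, where $s=\lceil\log_2(md^n/\varepsilon)\rceil$. This changes (1) by at most $\varepsilon$. Every transmitted number is then a multiple of $2^{-ms}$ in $[0,d^n]$, and can be sent exactly in $O(s)$ bits. □

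Theorems 1 and 2, together with Lemma 1, give the main result.

**Theorem 3** (Optimality). *Fix a selection diagram and a $z$-transportable effect that has both a source factor and a target factor. For all sufficiently large $d$, all $0<\varepsilon\le d^{-3n^2}$ and all $r\in\{1,2,\dots,\infty\}$,*

$$\Omega(d^{w_r})\ \le\ \mathrm{cost}_r(d,\varepsilon)\ \le\ O\big(d^{w_r}\log(1/\varepsilon)\big).$$

*For $r=1$ and for $2m\le r\le\infty$, the cost is $\Theta(d^{w_r}\log(1/\varepsilon))$.*

**Corollary 1** (Independence of $\mathbf Z$). *In the setting of Theorem 3, the exponents are the same for every $\mathbf Z$ that makes the effect $z$-transportable, including $\mathbf Z=\mathbf V$.*

*Proof.* Neither the ownership of factors nor Definition 3 depends on $\mathbf Z$. □

**Corollary 2** (All Trade-offs Occur). *The sequences $(w_r)_{r\ge1}$ that arise are exactly the zero sequence and the non-increasing sequences of positive integers. One treatment, which is also the only controllable variable, suffices if several outcomes are allowed.*

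*Proof.* An extra message cannot raise the cost, so Theorem 3 with $\varepsilon=d^{-3n^2}$ shows that $w_r$ is non-increasing. If some $w_r=0$, then $w_\infty=0$. No chain of overlapping scopes then joins a source factor to a target factor, so $w_1=0$.

For $k\ge1$, form a *block* as follows. Join $k$ variables in $\mathbf S$ by a bidirected path, make each a parent of an outcome $Y_0$, and add $X\to Y_0$ and $X\leftrightarrow Y_0$. Its two factors have the same scope of size $k$, so all its widths equal $k$. Replacing the $k$ variables by one isolated outcome in $\mathbf S$ gives the zero sequence.

Now let $(k_r)$ be non-increasing with limit $k_\infty\ge1$. Take the block for $k_\infty$. For each $h$ with $k_h>k_\infty$, add the tree of Section 5.1 with height $h$ and degree $k_h$. Its widths are $k_h$ for $r\le h$ and $1$ afterward. Let these parts share only $X$, and let $\mathbf Y$ contain all their outcomes. Scopes from different parts are disjoint, so (3) runs separately in each part. Hence $w_r$ is the largest of their widths, which is $k_r$. □

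## 6 SUMMARY AND DISCUSSION

For discrete, positive models and error at most $d^{-3n^2}$, we have determined the exponent of the communication needed to $z$-transport an effect, for every diagram and every number of messages. Allocating the shared factors by minimum cuts can improve on the formula of $\mathbf{sID^z}$ by an arbitrarily large power of $d$. Beyond that, no randomized or nonlinear summary improves the exponent. The controllable set determines whether transport is possible, and has no further influence on the exponent.

Three questions remain open. First, for $r>1$ with $w_r>w_\infty$, our bounds differ by a factor of $\log(1/\varepsilon)$. Second, the lower bounds require high accuracy. We have not optimized the exponent $3n^2$, and we make no claim at constant error, where sampling can be cheaper. Third, with several sources a factor can be known to some domains and hidden from others. Lemma 5 does not cover that case, because a speaker can no longer move its input without the other holders of that input doing the same.
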